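\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Mon}{Mon}

\title{Auctioning Multiple Goods with\\ Distributional Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer sells several goods to bidders with additive private values and minimizes her worst-case expected regret, the gap between the full surplus and her revenue. Zhang (2022) solves this problem when she knows only an upper bound on each value. I allow any convex set of priors that has bounded means, is closed under lowering values, and leaves the dependence across goods unrestricted. This covers upper bounds on moments and tails, and values may be unbounded. I give a formula for the minimax regret over all mechanisms that secure participation. Separate second-price auctions with random reserves and bidder-specific bid adjustments guarantee this regret in every equilibrium. When the designer's information concerns only the marginal distributions of individual values, the formula holds under every downward-closed feasibility constraint. A VCG auction with comonotonic random reserves then guarantees it under truthful bidding, and a perturbation of that auction comes arbitrarily close in every equilibrium.
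\end{abstract}

\newpage
\section{Introduction}

The classical theory of optimal auctions gives the designer a prior over bidders' values, and its prescriptions depend on the details of that prior \citep{myerson,cm}. \citet{zhang} studies a designer of a multi-good auction who has no prior. She knows only that bidder $i$'s value for good $j$ is at most $\bar v_i^j$, and she minimizes the worst-case expected difference between the full surplus and her revenue. His main theorem says that separate second-price auctions with random reserves are optimal among all mechanisms that secure participation, and that the minimax regret is $\sum_j\max_i\bar v_i^j/e$.

That solution is tied to one kind of information. A designer may know that high values are rare without being able to rule them out. She may have a bound on a second moment, on a tail, or on the expected highest value for a good. \citet{zhang} stresses that his result depends on his informational assumption, and he closes by conjecturing that separation survives under many other assumptions.

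This paper extends his theorem in two directions. The first is information. I allow the designer's knowledge to be any convex set of priors with bounded means that has two properties. It is closed under lowering values, so what she knows are upper bounds. It also places no restriction on the dependence across goods. The second direction is feasibility. When her knowledge concerns only the marginal distributions of individual values, I allow any downward-closed constraint on who may receive what. Examples are multiple units, unit demand, caps on holdings, and overlapping packages.

The minimax regret has the same description in both cases. Call a prior \emph{uncontested} if it is always feasible to serve all positive values at once. Then the minimax regret is
\[
R^*=\sup_{\text{admissible uncontested priors}}\ \sum_{i,j}\Big(\E[v_i^j]-\sup_{s>0}\,s\Pr(v_i^j>s)\Big).
\]
Each summand is the surplus that a monopolist fails to extract from one buyer of one good.

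Theorem \ref{t1} treats Zhang's environment, with one unit of each good and no further constraint. It shows that a \emph{separate second-price auction with random reserves} and bidder-specific bid adjustments is a minimax regret mechanism. The adjustments serve only to control untruthful equilibria. Under truthful bidding, the unadjusted auction also guarantees $R^*$. This proves the conjectured separation for the whole class of information described above, and it contains Zhang's solution as a special case. The formula can be explicit in other cases as well. If the designer knows only that $\E[(v_i^j)^\alpha]\le(m_i^j)^\alpha$ for some $\alpha>1$, then
\[
R^*=\kappa_\alpha\sum_j\Big(\sum_i(m_i^j)^\alpha\Big)^{1/\alpha},
\]
where $\kappa_2\approx0.540$ and $\kappa_\alpha\to1/e$ as $\alpha\to\infty$. Zhang's formula is the limit.

Theorem \ref{t2} treats general feasibility constraints, under which separate auctions need not produce a feasible allocation. The designer runs a \emph{VCG auction with comonotonic reserves}: she draws one uniform random number and sets every reserve at that quantile of its distribution. This guarantees $R^*$ when bidders follow their dominant strategy of bidding truthfully. A small perturbation makes truthful bidding the only equilibrium, at an arbitrarily small cost.

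Both guarantees rest on one property of the reserves. They can be chosen so that a lone buyer's expected payment never rises faster than his value. The part of his value that he does not pay is then the sum of a bounded \emph{allowance} and a nondecreasing \emph{shortfall}. Feasibility limits the total of the allowances, and the designer's information limits the expected shortfalls. In the VCG auction, raising the common quantile raises all reserves together, as in an ascending clock auction. The winning allocation may change many times along the way. Nevertheless, the surplus net of reserves falls no faster than revenue and shortfall accumulate.

For the lower bound, nature removes competition by selecting a feasible set of bidder--good pairs and giving all other pairs the value zero. With distributional information the selection is typically random, since this lets nature use what the bounds permit for every bidder. Random selection correlates the bidders' types. The designer cannot exploit this correlation, because a bidder's belief depends only on which of his values are positive and not on their sizes. Within a bidder, the positive values are coupled as in \citet{carroll}, so bundling does not help either.

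Section \ref{s:related} reviews the literature. Sections \ref{s:model} and \ref{s:method} set out the model and the method. Section \ref{s:main} states and proves the theorems, and Section \ref{s:special} solves special cases. Section \ref{s:disc} discusses the assumptions and Section \ref{s:concl} concludes. The Appendix proves a coupling lemma.

\subsection{Related Work}\label{s:related}

The closest paper is \citet{zhang}. I adopt his objective, his class of mechanisms and his treatment of equilibrium. The idea of building a worst case from selection, zeros and independence across bidders is also his. His theorem builds on the one-buyer, one-good solution of \citet{bs}, the one-buyer separation result of \citet{krk}, and the analysis of dominant-strategy auctions in \citet{kkr}. The multi-bidder results in this line assume that the designer knows only bounds on the support and that each good can be allocated without regard to the others. I relax both assumptions.

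\citet{abb22,abb23} and \citet{anun} study the same regret criterion for dominant-strategy auctions of one good or of identical units, when values have a known range and are i.i.d.\ or positively dependent. \citet{bachrach} maximize worst-case revenue from one good when the seller knows the expected highest or second-highest value. They show that second-price auctions, with or without a random reserve, are optimal among all mechanisms. Their worst case for the expected highest value under arbitrary correlation also has no competition. These papers use information that my assumptions exclude, such as independence or lower bounds, so their results and mine are not nested.

Richer distributional information has been studied for a single buyer. \citet{carrasco} and \citet{chezhong} maximize worst-case revenue under moment conditions, for one good and for several goods respectively. The latter also give general conditions under which separate sales or bundling are robustly optimal. The reserve densities in Section \ref{s:moment} have the same form as the price densities in these papers. \citet{abb24} compare robustness criteria for pricing one good under moment and quantile information. Nature's problem in my formula resembles that of the buyer in \citet{cs}, who chooses his own value distribution before facing a monopolist.

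Several tools are borrowed. The lower bound uses the separation theorem of \citet{carroll}, which I pass to the limit with the discounting device of \citet{mp}. It also uses the observation of \citet{neeman} that surplus extraction fails when types with different values hold the same belief. Applying a bidder's reserve only after he is found to be the leader is the lazy rule of \citet{dry}. The reserves are obtained by a minimax argument in the style of \citet{fan}.

\section{Model}\label{s:model}

There are bidders $i\in\mathcal I=\{1,\dots,I\}$ and goods $j\in\mathcal J=\{1,\dots,J\}$. Let $\K=\mathcal I\times\mathcal J$ and $\K_i=\{i\}\times\mathcal J$. For a pair $k=(i,j)$, I write $v_k$ or $v_i^j$ for bidder $i$'s value for good $j$, and I index other objects in the same two ways. A value profile is $\mathbf v\in\R_+^{\K}$. Bidder $i$ privately observes $\mathbf v_i=(v_i^j)_j$. The values for good $j$ are $\mathbf v^j=(v_i^j)_i$. Supply is costless.

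\paragraph{Feasibility.} The feasible allocations form a set $\X\subseteq\{0,1\}^{\K}$, where $x_i^j=1$ means that bidder $i$ receives good $j$. The set $\X$ contains every unit vector and is \emph{downward closed}: changing a one to a zero preserves feasibility. Its convex hull is $\Y$. If $y\in\Y$ and $0\le y'\le y$, then $y'\in\Y$, as one sees by deleting assignments at random. The full surplus is $W(\mathbf v)=\max_{x\in\X}\mathbf v\cdot x$.

The \emph{standard environment} is that of \citet{zhang}, in which the only constraints are $\sum_ix_i^j\le1$ for each $j$. Adding $\sum_jx_i^j\le1$ for each $i$ gives unit demand. The goods may also be packages of underlying items, with the constraint that assigned packages be disjoint.\footnote{In that reading, $v_i^j$ is the value of package $j$ as delivered. The model does not link the values of nested packages through free disposal.}

\paragraph{Information.} The bidders have a common prior $\pi\in\Delta(\R_+^\K)$. The designer knows only that $\pi$ belongs to a nonempty set $\Pi$. I maintain two assumptions.
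\begin{itemize}
\item[(A1)] $\Pi$ is convex, and $\bar\mu:=\sup_{\pi\in\Pi}\E_\pi\sum_kv_k<\infty$.
\item[(A2)] If $\mathbf v$ and $\mathbf v'$ are random profiles with $0\le\mathbf v'\le\mathbf v$ almost surely, and the law of $\mathbf v$ is in $\Pi$, then so is the law of $\mathbf v'$.
\end{itemize}
Each theorem uses one of the following in addition.
\begin{itemize}
\item[(A3)] Whether $\pi\in\Pi$ depends only on the $J$ marginal laws of $\mathbf v^1,\dots,\mathbf v^J$.
\item[(A4)] Whether $\pi\in\Pi$ depends only on the $IJ$ marginal laws of the $v_k$.
\end{itemize}
Note that (A4) implies (A3). As an example, let $\Pi$ be defined by any family of inequalities
\[
\sum_j\E_\pi f_l^j(\mathbf v^j)\le c_l,
\]
where the functions $f_l^j$ are measurable, nonnegative and nondecreasing. If the inequalities are consistent and bound the means, then (A1)--(A3) hold. If each $f_l^j$ is a sum of functions of one value, then (A4) holds as well. Thus upper bounds on supports, moments, quantiles, and a bidder's expected total value are allowed under (A4). Upper bounds on $\E\max_iv_i^j$ or on $\E[v_i^jv_h^j]$ are allowed under (A3).

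\paragraph{Mechanisms.} A mechanism $\M$ has a measurable message space $M_i$ for each bidder, a measurable allocation rule $\mathbf q:M\to\Y$, and measurable payment rules $t_i:M\to\R$, where $M=\times_iM_i$. Bidder $i$'s payoff is $\mathbf v_i\cdot\mathbf q_i(\mathbf m)-t_i(\mathbf m)$. Every mechanism must \emph{secure participation}: each bidder has a message that gives him a nonnegative payoff whatever his values and the others' messages.

An \emph{equilibrium} under $\pi$ is a profile $\sigma$ of measurable mixed strategies under which payments are integrable and almost every type of every bidder plays a best response. Let $\Sigma(\M,\pi)$ be the set of equilibria. The \emph{expected regret} and the \emph{regret cap} are
\[
ER(\M,\pi,\sigma)=\E\Big[W(\mathbf v)-\sum_it_i(\mathbf m)\Big],\qquad
GER(\M)=\sup_{\pi\in\Pi}\ \sup_{\sigma\in\Sigma(\M,\pi)}ER(\M,\pi,\sigma).
\]
I set $GER(\M)=\infty$ if $\M$ has no equilibrium under some $\pi\in\Pi$. The \emph{minimax regret} is $\inf_\M GER(\M)$, and a \emph{minimax regret mechanism} attains this infimum. A \emph{worst-case distribution} is a member of $\Pi$ under which every equilibrium of every mechanism has expected regret at least equal to the minimax regret.

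\section{Methodology}\label{s:method}

The \emph{tail function} of a nonnegative random variable $v$ is $G(s)=\Pr(v>s)$ for $s>0$, so that $G(0+)=\Pr(v>0)$. When the mean is finite, define the monopoly revenue and the unextracted surplus by
\[
\Mon(G)=\sup_{s>0}sG(s),\qquad \Gamma(G)=\int_0^\infty G(s)\,ds-\Mon(G).
\]
Let $G_k^\pi$ be the tail function of $v_k$ under $\pi$.

A distribution is \emph{uncontested} if $(\one\{v_k>0\})_k\in\X$ almost surely. Tail functions $(H_k)_k$ are the marginals of some uncontested distribution if and only if
\begin{equation}\label{e:unc}
(H_k(0+))_{k\in\K}\in\Y.
\end{equation}
Necessity follows by taking expectations. For sufficiency, draw a random $x\in\X$ with this mean. Give each $k$ with $x_k=1$ a value with tail function $H_k/H_k(0+)$, and set the other values to zero.

Let $\Pi^0$ be the set of uncontested members of $\Pi$. It is convex and contains the point mass at zero. Define
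\begin{equation}\label{e:R}
R^*=\sup_{\pi\in\Pi^0}\ \sum_{k\in\K}\Gamma(G_k^\pi)\ \le\ \bar\mu .
\end{equation}

I show that $R^*$ is the minimax regret in three steps. First, I obtain reserve distributions from a dual of \eqref{e:R}, which involves no strategic interaction. Second, I show that auctions built from these reserves have regret at most the dual objective, even under priors that are contested. Third, I modify each $\pi\in\Pi^0$, keeping its marginals, so that no equilibrium of any mechanism earns more than the sum of the monopoly revenues.

\section{Main Result}\label{s:main}

Sections \ref{s:res}--\ref{s:vcg} define the reserves and the auctions, and Section \ref{s:dist} defines nature's distribution. The theorems are stated in Section \ref{s:state} and proved in Section \ref{s:proof}.

\subsection{Random Reserves}\label{s:res}

Let $\T$ be the set of nondecreasing, $1$-Lipschitz functions $\tau:\R_+\to\R_+$ with $\tau(0)=0$ and
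\begin{equation}\label{e:mass}
\int_0^\infty\frac{\tau'(s)}{s}\,ds=\int_0^\infty\frac{\tau(s)}{s^2}\,ds\le1 .
\end{equation}
The equality is Tonelli's theorem. Each $\tau\in\T$ defines a random reserve $p$ that has density $\tau'(s)/s$ on $(0,\infty)$ and equals $\infty$ with the remaining probability. Then $\tau(v)=\E[p\,\one\{p\le v\}]$ is the expected payment of a lone buyer with value $v$.

\begin{definition}
A \emph{reserve scheme} $(r,\tau)$ specifies for each $k\in\K$ an \emph{allowance} $r_k\in\R_+$ and a function $\tau_k\in\T$ with $\tau_k(r_k)=0$. The \emph{shortfall} is $\psi_k(s)=(s-r_k)_+-\tau_k(s)$.
\end{definition}

The shortfall vanishes on $[0,r_k]$. It is nondecreasing because $\tau_k$ is $1$-Lipschitz. Every $s\ge0$ splits into three nondecreasing parts:
\begin{equation}\label{e:split}
s=\min\{s,r_k\}+\tau_k(s)+\psi_k(s).
\end{equation}
For $\hat\Pi\subseteq\Pi$, put
\[
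B(r,\tau;\hat\Pi)=\max_{x\in\X}r\cdot x+\sup_{\pi\in\hat\Pi}\E_\pi\sum_k\psi_k(v_k).
\]
A scheme is \emph{calibrated to $\hat\Pi$} if $B(r,\tau;\hat\Pi)\le R^*$. In the auctions below, each bidder submits a bid $b_i^j\in\R_+$ for each good. The reserves $p_k$ are drawn independently of the bids, after the bids are submitted.

\subsection{Separate Second-price Auction with Random Reserves}\label{s:sp}

The mechanism $\M^{SP}$ is defined for the standard environment. The \emph{adjusted bid} of pair $k$ is
\[
\beta_k(b_k)=b_k-\psi_k(b_k)=\min\{b_k,r_k\}+\tau_k(b_k),
\]
which is continuous and nondecreasing in $b_k$. Each good $j$ is sold on its own. The \emph{leader} is the bidder with the highest adjusted bid for $j$, with ties going to the lowest index. Bidder $i$'s \emph{threshold} $\theta_i^j$ is the infimum of the bids that would make him the leader, and it is $\infty$ if there are none. The leader $i$ receives the good if $b_i^j\ge p_i^j$, and he then pays $\max\{p_i^j,\theta_i^j\}$. Otherwise the good is unsold. Nobody else pays.

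The \emph{unadjusted} auction is the same with $\beta_k(b_k)$ replaced by $b_k$. The leader's threshold is then the second-highest bid.

\subsection{VCG Auction with Comonotonic Reserves}\label{s:vcg}

The mechanism $\M^{VCG}$ is defined for every $\X$. Let
\[
\Phi_k(s)=\int_0^s\frac{\tau_k'(u)}{u}\,du,\qquad p_k(z)=\inf\{s:\Phi_k(s)\ge z\}\quad(z>0),
\]
with $\inf\emptyset=\infty$. The designer draws a single $z$ uniformly from $(0,1)$ and uses the reserves $p_k(z)$. She chooses an allocation $x(z)\in\X$ that maximizes $\sum_kx_k(b_k-p_k(z))$, breaking ties by a fixed order. Here $0\cdot\infty=0$, so pairs with infinite reserves are never served. Bidder $i$ pays
\begin{equation}\label{e:vcg}
\sum_{k\in\K_i}x_k(z)p_k(z)+\Big[\max_{x\in\X}\sum_{k\notin\K_i}x_k(b_k-p_k(z))-\sum_{k\notin\K_i}x_k(z)(b_k-p_k(z))\Big].
\end{equation}

For $\epsilon\in(0,1)$, the mechanism $\M_\epsilon^{VCG}$ runs $\M^{VCG}$ with probability $1-\epsilon$. With probability $\epsilon$, it draws one pair $k$ uniformly and a price from the standard exponential distribution. It serves $k$ alone at that price if $b_k$ is at least the price, and it sells nothing otherwise.

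\subsection{Joint Distribution}\label{s:dist}

Nature's construction uses the following lemma. For finite supports it is the separation theorem of \citet{carroll}. The Appendix derives the general case from that one.

\begin{lemma}\label{l:carroll}
Let $H_1,\dots,H_n$ be tail functions with finite means. There is a distribution $\nu$ on $\R_+^n$ with these marginals that has the following property. If $\nu(D)=1$ and the measurable map $(Q,T):D\to[0,1]^n\times\R$ satisfies
\begin{equation}\label{e:ic}
v\cdot Q(v)-T(v)\ge\max\{0,\ v\cdot Q(v')-T(v')\}\quad\text{for all }v,v'\in D,
\end{equation}
then $\int T\,d\nu\le\sum_{l=1}^n\Mon(H_l)$.
\end{lemma}

Let $\pi$ be an uncontested distribution with finite means, and let $y_k=G_k^\pi(0+)$. I construct a distribution $\pi^*$ from $\pi$ in four steps.

\smallskip
\noindent\textbf{\textit{Step 1: Random selection.}} Draw a set $A\subseteq\K$ from the law of $\{k:v_k>0\}$ under $\pi$. Let $A_i=A\cap\K_i$.

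\noindent\textbf{\textit{Step 2: Zeros.}} Set $v_k=0$ for $k\notin A$.

\noindent\textbf{\textit{Step 3: Coupling.}} If $A_i=S\neq\emptyset$, draw $(v_k)_{k\in S}$ from a distribution $\nu_S$ given by Lemma \ref{l:carroll} for the tail functions $(G_k^\pi/y_k)_{k\in S}$. These values are positive almost surely. The distribution $\nu_S$ depends on $A$ only through $S$.

\noindent\textbf{\textit{Step 4: Conditional independence.}} Given $A$, the draws in Step 3 are independent across bidders.

\smallskip
The distribution $\pi^*$ is uncontested and has the same one-dimensional marginals as $\pi$. Under (A4), therefore, $\pi\in\Pi^0$ implies $\pi^*\in\Pi^0$. The same is true under (A3) in the standard environment. There, at most one coordinate of $\mathbf v^j$ is positive under an uncontested distribution, so the one-dimensional marginals determine the law of $\mathbf v^j$.

\subsection{Formal Statement: Theorems \ref{t1} and \ref{t2}}\label{s:state}

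\begin{theorem}\label{t1}
Consider the standard environment, and assume (A1), (A2) and (A3).
\begin{enumerate}
\item[(i)] There is a reserve scheme calibrated to $\Pi^0$. For every such scheme, $\M^{SP}$ is a minimax regret mechanism, and its regret cap is $R^*$.
\item[(ii)] With the same reserves, the unadjusted auction has expected regret at most $R^*$ under truthful bidding, for every $\pi\in\Pi$.
\item[(iii)] If $\pi$ attains the supremum in \eqref{e:R}, then $\pi^*$ is a worst-case distribution.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t2}
Consider any downward-closed $\X$ that contains the unit vectors, and assume (A1), (A2) and (A4). The minimax regret is $R^*$. Moreover:
\begin{enumerate}
\item[(i)] There is a reserve scheme calibrated to $\Pi$. For every such scheme, truthful bidding is a dominant strategy in $\M^{VCG}$ and yields expected regret at most $R^*$, for every $\pi\in\Pi$.
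\item[(ii)] With the same reserves, $GER(\M^{VCG}_\epsilon)\le R^*+\epsilon\bar\mu$ for every $\epsilon\in(0,1)$.
\item[(iii)] If $\pi$ attains the supremum in \eqref{e:R}, then $\pi^*$ is a worst-case distribution.
\end{enumerate}
\end{theorem}

\begin{remark}
The supremum is attained if $\Pi$ is weakly closed and the values are uniformly integrable over $\Pi$. By downward closure, the profiles whose positive coordinates can all be served form a closed set, so $\Pi^0$ is then weakly compact. The means are continuous on $\Pi^0$, and each $\Mon(G_k^\pi)$ is lower semicontinuous. Hence the objective in \eqref{e:R} is upper semicontinuous.
\end{remark}

\subsection{Proof of Theorems \ref{t1} and \ref{t2}}\label{s:proof}

\subsubsection{Existence of Calibrated Reserves}

\begin{proposition}\label{p:cal}
Under (A1) and (A2), some reserve scheme is calibrated to $\Pi^0$. If (A4) also holds, some reserve scheme is calibrated to $\Pi$.
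\end{proposition}

\begin{proof}
Let $\hat\Pi=\Pi^0$ in the first case and $\hat\Pi=\Pi$ in the second. Give $\T$ the metrizable topology of locally uniform convergence. It is convex, and it is compact by the Arzel\`a--Ascoli theorem and Fatou's lemma applied to the second integral in \eqref{e:mass}. For $(r,\tau)\in\mathcal D:=\R_+^\K\times\T^\K$ and $(y,\pi)\in\Y\times\hat\Pi$, define
\[
\Lambda(r,\tau;y,\pi)=\sum_k\Big\{r_ky_k+\E_\pi\big(v_k-r_k-\tau_k(v_k)\big)_+\Big\}.
\]
This function is affine in $(y,\pi)$ and convex in $(r,\tau)$. It is continuous in $(r,\tau)$ by dominated convergence.

\smallskip
\noindent\emph{Step 1: $\inf_{\mathcal D}\Lambda(\cdot\,;y,\pi)\le R^*$ for every $(y,\pi)$.}
Fix $k$ and write $G=G_k^\pi$. If $y_k=0$, take $\tau_k=0$ and $r_k$ large. The $k$th term of $\Lambda$ is then arbitrarily small. In this case put $H_k=0$.

Suppose $y_k>0$. Let $\omega$ be the measure $ds/s$ on $(0,\infty)$, and let $\rho(s)=s\min\{G(s),y_k\}$. Since $\int\rho\,d\omega\le\E_\pi v_k<\infty$, Markov's inequality shows that $\omega(\rho>c')$ is finite for $c'>0$ and tends to zero as $c'\to\infty$. Let $c=\inf\{c'>0:\omega(\rho>c')\le1\}$. Then
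\[
\omega(\rho>c)\le1\le\omega(\rho\ge c),
\]
where the last quantity is infinite if $c=0$. As $\omega$ is $\sigma$-finite and atomless, there is a Borel set $E$ with $\{\rho>c\}\subseteq E\subseteq\{\rho\ge c\}$ and $\omega(E)=1$. Let $a=\inf\{s>0:G(s)\le y_k\}$, which is finite. Writing $|\cdot|$ for Lebesgue measure, define
\[
\tau_k(s)=|(0,s]\cap E|,\qquad r_k=|(0,a]\setminus E|,\qquad H_k(s)=\min\{G(s),\,y_k,\,c/s\}.
\]
Then $\tau_k\in\T$, and $H_k$ is a tail function. Since $(s-r_k-\tau_k(s))_+=|(a,s]\setminus E|$, the $k$th term of $\Lambda$ equals
\[
\int_{(0,a]\setminus E}y_k\,ds+\int_{(a,\infty)\setminus E}G(s)\,ds=\int_{(0,\infty)\setminus E}\min\{G(s),y_k\}\,ds .
\]
Off $E$ we have $H_k=\min\{G,y_k\}$. On $E$ we have $H_k(s)=c/s$, so $\int_EH_k=c$. The $k$th term therefore equals $\int_0^\infty H_k-c$. This is at most $\Gamma(H_k)$, because $\Mon(H_k)\le c$.

It remains to show that $(H_k)_k$ are the marginals of a member of $\Pi^0$, for then $\sum_k\Gamma(H_k)\le R^*$. Let $\mathbf v\sim\pi$. Since $H_k\le G_k^\pi$, a quantile coupling in each coordinate, with extra randomization at atoms, gives a profile $\mathbf v'\le\mathbf v$ with marginals $(H_k)_k$. Its law is in $\Pi$ by (A2). If $\hat\Pi=\Pi^0$, this law is uncontested because $\pi$ is. If $\hat\Pi=\Pi$, note that $H_k(0+)\le y_k$, so \eqref{e:unc} holds. Some uncontested distribution then has the marginals $(H_k)_k$, and it belongs to $\Pi$ by (A4).

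\smallskip
\noindent\emph{Step 2: one point of $\mathcal D$ works for all $(y,\pi)$.}
Take finitely many points $(y^l,\pi^l)$, $l=1,\dots,n$, and $\epsilon>0$. The set
\[
\{w\in\R^n:\text{for some }d\in\mathcal D,\ w_l\ge\Lambda(d;y^l,\pi^l)\text{ for all }l\}
\]
is convex. Suppose it were disjoint from the open orthant $\{w:w_l<R^*+\epsilon\text{ for all }l\}$. A separating hyperplane would give probability weights $\lambda_l$ with $\sum_l\lambda_l\Lambda(d;y^l,\pi^l)\ge R^*+\epsilon$ for all $d$. This contradicts Step 1 at $\sum_l\lambda_l(y^l,\pi^l)\in\Y\times\hat\Pi$.

Hence the closed sets $\{d:\Lambda(d;y,\pi)\le R^*+\epsilon\}$, indexed by $(y,\pi,\epsilon)$, have the finite intersection property. The vector with all coordinates $1/|\K|$ lies in $\Y$. The sets with this $y$ are compact, since $r$ is bounded on them. So all the sets have a common point $(r,\tilde\tau)$, and $\Lambda(r,\tilde\tau;y,\pi)\le R^*$ for every $(y,\pi)$.

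Finally, let $\tau_k(s)=\min\{\tilde\tau_k(s),(s-r_k)_+\}$. This function is nondecreasing, $1$-Lipschitz and at most $\tilde\tau_k$, so it lies in $\T$. It vanishes at $r_k$, and its shortfall is $\psi_k(s)=(s-r_k-\tilde\tau_k(s))_+$. Therefore $B(r,\tau;\hat\Pi)=\sup_{y,\pi}\Lambda(r,\tilde\tau;y,\pi)\le R^*$.
\end{proof}

\subsubsection{Upper Bound on Regret for $\M^{SP}$}

\begin{proposition}\label{p:sp}
Consider the standard environment, assume (A1) and (A2), and fix any reserve scheme. The mechanism $\M^{SP}$ secures participation, and $GER(\M^{SP})\le B(r,\tau;\Pi^0)$. The same bound holds for the expected regret of the unadjusted auction under truthful bidding.
\end{proposition}

\begin{proof}
Fix a good and drop its index. Given the other bids and the reserve, bidder $i$ either receives nothing or buys at the price $\max\{p_i,\theta_i\}$, which does not depend on his bid. A truthful bid buys whenever $v_i$ exceeds this price, and never when $v_i$ is below it. So truthful bidding is optimal for every good, every profile of other bids and every reserve. In particular, it is an equilibrium. A zero bid never buys, since reserves are positive, so participation is secured.

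Take any $\pi\in\Pi$ and any equilibrium. A bidder's loss relative to truthful bidding is nonnegative in each auction and in each realization, and its expectation is zero. Hence, for almost every pair $(\mathbf v,\mathbf b)$ of values and bids, each bidder obtains his truthful payoff in each auction for almost every reserve. Fix such a pair and a good. Let $i$ be the lowest-indexed bidder with the highest value, let $l$ be the leader, and let $\bar r=\max_hr_h$. Let $t$ be the revenue from the good, averaged over the reserves. I claim that
\begin{equation}\label{e:sp}
t\ge\beta_i(v_i)-\bar r=v_i-\psi_i(v_i)-\bar r .
\end{equation}

Suppose first that $\beta_l(b_l)\ge\beta_i(v_i)$. The leader pays at least $p_l$ whenever $p_l\le b_l$. Thus $t\ge\tau_l(b_l)\ge\beta_l(b_l)-r_l$, and \eqref{e:sp} follows.

Suppose instead that $\beta_l(b_l)<\beta_i(v_i)$. Then $v_i>0$, and every submitted adjusted bid is below $\beta_i(v_i)$. By continuity of $\beta_i$, we have $\theta_i<v_i$. A truthful bid would therefore give bidder $i$ a positive payoff whenever $p_i<v_i$. For almost every such $p_i$, his actual bid must also buy the good, at a price of at least $p_i$. The reserve has no finite atom, so $t\ge\tau_i(v_i)\ge\beta_i(v_i)-r_i$. Again \eqref{e:sp} follows.

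Obtain $\mathbf v'$ from $\mathbf v$ by keeping, for each good, only the value of the bidder $i$ chosen above, and setting the other values to zero. The law of $\mathbf v'$ is in $\Pi^0$ by (A2). Summing \eqref{e:sp} over goods and using $\psi_k(0)=0$ gives
\[
ER(\M^{SP},\pi,\sigma)\le\sum_j\max_hr_h^j+\E\sum_k\psi_k(v'_k)\le B(r,\tau;\Pi^0).
\]

In the unadjusted auction with truthful bids, $i$ is the leader. Then $t\ge\tau_i(v_i)$, so \eqref{e:sp} and the resulting bound hold there as well.
\end{proof}

\subsubsection{Upper Bound on Regret for $\M^{VCG}$}

\begin{proposition}\label{p:vcg}
Fix any $\X$ and any reserve scheme. The mechanism $\M^{VCG}$ secures participation, and truthful bidding is a dominant strategy. Under truthful bidding, at every profile $\mathbf v$,
\begin{equation}\label{e:point}
W(\mathbf v)-\sum_it_i(\mathbf v)\le\max_{x\in\X}r\cdot x+\sum_k\psi_k(v_k).
\end{equation}
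Under (A1), $GER(\M^{VCG}_\epsilon)\le B(r,\tau;\Pi)+\epsilon\bar\mu$.
\end{proposition}

\begin{proof}
Given $z$, bidder $i$'s payoff is
\[
\sum_{k\in\K_i}x_k(z)(v_k-p_k(z))+\sum_{k\notin\K_i}x_k(z)(b_k-p_k(z))
\]
minus a term that does not depend on his bids. Truthful bidding makes the designer maximize this expression, so it is dominant. If he bids zero, he receives nothing, because reserves are positive and $\X$ is downward closed. The bracket in \eqref{e:vcg} is then zero, again by downward closure. So participation is secured.

The bracket in \eqref{e:vcg} is always nonnegative. To prove \eqref{e:point}, it is therefore enough to bound the revenue from reserves, $\int_0^1\sum_kx_k(z)p_k(z)\,dz$.

Fix $\mathbf v$ and let bids be truthful. Define the capped reserves
\[
\hat p_k(0)=\min\{r_k,v_k\},\qquad\hat p_k(z)=\min\{p_k(z),v_k\}\quad(z>0).
\]
Since $\Phi_k(r_k)=0$, we have $p_k(z)\ge r_k$ for $z>0$. Thus $\hat p_k$ is nondecreasing on $[0,\infty)$, and it equals $v_k$ for $z>1$. By \eqref{e:split},
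\begin{equation}\label{e:hat}
\hat p_k(z)=\min\{r_k,v_k\}+\tau_k(\hat p_k(z))+\psi_k(\hat p_k(z)).
\end{equation}
Continuity of $\Phi_k$ gives $\Phi_k(\hat p_k(z))=\min\{z,\Phi_k(v_k)\}$. Hence, for $0\le z<z'$,
\begin{equation}\label{e:inc}
\tau_k(\hat p_k(z'))-\tau_k(\hat p_k(z))=\int_{\hat p_k(z)}^{\hat p_k(z')}s\,d\Phi_k(s)\le(z'-z)\,\hat p_k(z').
\end{equation}

Now consider the net surplus plus the accumulated shortfall,
\[
N(z)=\max_{x\in\X}\sum_kx_k\big(v_k-\hat p_k(z)\big)+\sum_k\psi_k(\hat p_k(z)).
\]
Let $x$ attain the maximum at $z$, and let $z'>z$. Write $\Delta\tau_k$ and $\Delta\psi_k$ for the increments of $\tau_k\circ\hat p_k$ and $\psi_k\circ\hat p_k$ from $z$ to $z'$. The allocation $x$ is also available at $z'$, and $\Delta\psi_k\ge0$. So \eqref{e:hat} and \eqref{e:inc} give
\begin{equation}\label{e:N}
N(z)-N(z')\le\sum_kx_k(\Delta\tau_k+\Delta\psi_k)-\sum_k\Delta\psi_k\le(z'-z)\sum_kx_k\,\hat p_k(z').
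\end{equation}

For $z\in(0,1)$, we have $v_k-\hat p_k(z)=(v_k-p_k(z))_+$. By downward closure, the auction's allocation $x(z)$ serves only pairs with $p_k(z)\le v_k$, and it attains the maximum in $N(z)$. Apply \eqref{e:N} with $x=x(z)$ and $z'=z+\delta$, where $0<\delta<1$. Integrating over $z\in(0,1)$ and dividing by $\delta$ yields
\[
\frac1\delta\int_0^\delta N(z)\,dz-\frac1\delta\int_1^{1+\delta}N(z)\,dz\le\int_0^1\sum_kx_k(z)\,\hat p_k(z+\delta)\,dz .
\]
For $z>1$ we have $N(z)=\sum_k\psi_k(v_k)$. For $z\le\delta$, inequality \eqref{e:N} applied at zero gives $N(z)\ge N(0)-\delta\sum_kv_k$. Each $\hat p_k$ is bounded and monotone, so $\hat p_k(z+\delta)\to\hat p_k(z)$ for almost every $z$ as $\delta\downarrow0$. By dominated convergence,
\[
N(0)-\sum_k\psi_k(v_k)\le\int_0^1\sum_kx_k(z)\,p_k(z)\,dz .
\]
Finally, $N(0)=\max_{x\in\X}\sum_kx_k(v_k-r_k)_+\ge W(\mathbf v)-\max_{x\in\X}r\cdot x$. This proves \eqref{e:point}.

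In the extra branch of $\M_\epsilon^{VCG}$, every pair is chosen with positive probability and the price has full support. Any bid $b_k\ne v_k$ is strictly worse than $v_k$ in that branch. Hence truthful bidding is strictly dominant, and it is the only equilibrium up to null sets. Zero bids still secure participation. The extra branch has nonnegative revenue, so the expected regret is at most $(1-\epsilon)B(r,\tau;\Pi)+\epsilon\bar\mu$.
\end{proof}

\subsubsection{Lower Bound on Regret for $\pi^*$}

\begin{proposition}\label{p:low}
Let $\pi$ be uncontested with finite means. Under $\pi^*$, every equilibrium of every mechanism has expected regret at least $\sum_k\Gamma(G_k^\pi)$.
\end{proposition}

\begin{proof}
Fix a mechanism, an equilibrium, a bidder $i$, and a set $S\subseteq\K_i$ with $\Pr(A_i=S)>0$. Almost surely, $A_i$ is the set of bidder $i$'s positive values, so he knows it. Given any $A$ with $A_i=S$, his values on $S$ have law $\nu_S$ and are independent of $\mathbf v_{-i}$. As $\nu_S$ is the same for all such $A$, the vectors $\mathbf v_i$ and $\mathbf v_{-i}$ are independent given $A_i=S$. Therefore almost all types with $A_i=S$ face the same distribution of the others' messages.

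For such a type, let $Q(\mathbf v_i)\in[0,1]^S$ and $T(\mathbf v_i)$ be his interim allocation on $S$ and his interim payment. His allocation outside $S$ is worth nothing to him. He can obtain the outcome of any other such type by imitation, and he can secure a payoff of zero. So \eqref{e:ic} holds on a set of full $\nu_S$-measure. By Lemma \ref{l:carroll},
\[
\E[t_i\mid A_i=S]\le\sum_{k\in S}\Mon(G_k^\pi/y_k)=\sum_{k\in S}\frac{\Mon(G_k^\pi)}{y_k}.
\]
For $S=\emptyset$, the same bound follows from participation alone. Since $\Pr(k\in A)=y_k$, averaging over $S$ and summing over $i$ bounds the expected revenue by $\sum_k\Mon(G_k^\pi)$.

Because $\pi^*$ is uncontested, $W(\mathbf v)=\sum_kv_k$ almost surely. The expected full surplus is thus $\sum_k\int_0^\infty G_k^\pi$. Subtracting the revenue bound proves the claim.
\end{proof}

The theorems now follow. Under the hypotheses of either one, $\pi^*\in\Pi$ for every $\pi\in\Pi^0$, as shown in Section \ref{s:dist}. Proposition \ref{p:low} then gives $GER(\M)\ge R^*$ for every mechanism $\M$. Propositions \ref{p:cal} and \ref{p:sp} give the matching upper bounds in Theorem \ref{t1}. Propositions \ref{p:cal} and \ref{p:vcg} give parts (i) and (ii) of Theorem \ref{t2}, and letting $\epsilon\downarrow0$ shows that the minimax regret is $R^*$. Part (iii) of each theorem is Proposition \ref{p:low} applied to a maximizer of \eqref{e:R}.

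\section{Special Cases}\label{s:special}

This section treats bounds on tails and bounds on moments. Both satisfy (A1)--(A4).

\subsection{Bounds on Tails}\label{s:tail}

\begin{corollary}\label{c:tail}
Let $(\bar G_k)_k$ be tail functions with finite means, and let $\Pi=\{\pi:G_k^\pi\le\bar G_k\text{ for all }k\}$. The minimax regret is the value of the finite-dimensional concave program
\[
\sup_{y\in\Y,\ c\in\R_+^\K}\ \sum_k\Big[\int_0^\infty\min\Big\{\bar G_k(s),\,y_k,\,\frac{c_k}s\Big\}\,ds-c_k\Big].
\]
\end{corollary}

\begin{proof}
Given $\pi\in\Pi^0$, take $y_k=G_k^\pi(0+)$ and $c_k=\Mon(G_k^\pi)$. The $k$th integrand is then at least $G_k^\pi$, so the value of the program is at least $R^*$. Conversely, for any $(y,c)$ the integrands are tail functions that satisfy \eqref{e:unc}. They are the marginals of a member of $\Pi^0$, and their monopoly revenues are at most $c_k$. So the value is at most $R^*$.
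\end{proof}

To recover the solution of \citet{zhang}, let $\bar G_k(s)=\one\{s<\bar v_k\}$ in the standard environment. The $k$th summand is $c_k\ln(y_k\bar v_k/c_k)$ for $0<c_k\le y_k\bar v_k$, and it is nonpositive otherwise. Its maximum over $c_k$ is $y_k\bar v_k/e$, so $R^*=\sum_j\max_i\bar v_i^j/e$. The scheme
\begin{equation}\label{e:zhang}
r_k=\bar v_k/e,\qquad\tau_k(s)=\big(\min\{s,\bar v_k\}-\bar v_k/e\big)_+
\end{equation}
has shortfall $(s-\bar v_k)_+$ and is therefore calibrated. Its reserves have density $1/s$ on $[\bar v_k/e,\bar v_k]$, and its adjusted bids are $\min\{b_k,\bar v_k\}$. On bids within the bounds, $\M^{SP}$ is Zhang's auction, apart from the rule for ties.

\subsection{Bounds on Moments}\label{s:moment}

Fix $\alpha>1$. Let $L>0$ solve
\begin{equation}\label{e:L}
L-\frac{1-e^{-(\alpha-1)L}}{\alpha-1}=1,\qquad\text{and put}\quad\kappa_\alpha=\big(Le^{-L}\big)^{1-1/\alpha}.
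\end{equation}
The left side of the equation increases strictly from $0$ to $\infty$, so $L$ is unique. Since $1<L<\alpha/(\alpha-1)$, we have $\kappa_\alpha\to1/e$ as $\alpha\to\infty$. For $\alpha=2$, we have $L\approx1.841$ and $\kappa_2\approx0.540$.

\begin{corollary}\label{c:moment}
Let $\Pi=\{\pi:\E_\pi v_k^\alpha\le m_k^\alpha\text{ for all }k\}$, where every $m_k>0$. The minimax regret is
\[
R^*=\kappa_\alpha\max_{y\in\Y}\sum_km_k\,y_k^{1-1/\alpha}.
\]
Let $y$ be the maximizer, $a_k=\kappa_\alpha m_ky_k^{-1/\alpha}/L$ and $\bar a_k=e^La_k$. The scheme with allowances $r_k=(1-1/\alpha)La_k$ and reserve densities
\[
\frac{1-(s/\bar a_k)^{\alpha-1}}{s}\quad\text{on }[a_k,\bar a_k]
\]
is calibrated to $\Pi$, and hence to $\Pi^0$.
\end{corollary}

\begin{proof}
Let $f(y)=\sum_km_ky_k^{1-1/\alpha}$ and $d=e^{-(\alpha-1)L}$. By \eqref{e:L}, we have $(\alpha-1)L=\alpha-d$ and $(\kappa_\alpha/L)^\alpha=d/L$. Every coordinate of the maximizer $y$ is positive, because $f$ has infinite slope at a zero coordinate and $\Y$ contains the unit vectors.

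For the lower bound, let $H_k(s)=y_k\min\{1,a_k/s\}\one\{s<\bar a_k\}$. Its $\alpha$th moment is
\[
y_ka_k^\alpha\Big[1+\frac{\alpha}{\alpha-1}\Big(\frac1d-1\Big)\Big]=\frac{y_ka_k^\alpha L}{d}=m_k^\alpha .
\]
By \eqref{e:unc}, these are the marginals of a member of $\Pi^0$. The mean of $H_k$ is $y_ka_k(1+L)$ and its monopoly revenue is $y_ka_k$. Hence $R^*\ge\sum_ky_ka_kL=\kappa_\alpha f(y)$.

For the upper bound, let $\tau_k'(s)=1-(s/\bar a_k)^{\alpha-1}$ on $[a_k,\bar a_k]$, with $\tau_k'=0$ elsewhere. By \eqref{e:L}, the reserve density integrates to one. Also $r_k=a_k(1-d/\alpha)<a_k$, so this is a reserve scheme. I claim that
\[
\psi_k(s)\le\phi_k(s):=\frac{s^\alpha}{\alpha\,\bar a_k^{\alpha-1}}\quad\text{for all }s\ge0.
\]
Both sides equal $a_kd/\alpha$ at $s=a_k$. We have $\psi_k'=1\ge\phi_k'$ on $(r_k,a_k)$ and $\psi_k'=\min\{1,\phi_k'\}$ above $a_k$, while $\psi_k=0$ on $[0,r_k]$. This proves the claim. It follows that, for every $\pi\in\Pi$,
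\[
\E_\pi\sum_k\psi_k(v_k)\le\sum_k\frac{m_k^\alpha}{\alpha\,\bar a_k^{\alpha-1}}=\sum_k\frac{y_ka_kL}{\alpha}=\frac{\kappa_\alpha f(y)}\alpha .
\]
Moreover $r=\kappa_\alpha\nabla f(y)$, so the optimality of $y$ gives
\[
\max_{x\in\X}r\cdot x=r\cdot y=(1-1/\alpha)\,\kappa_\alpha f(y).
\]
Thus $B(r,\tau;\Pi)\le\kappa_\alpha f(y)$. Propositions \ref{p:vcg} and \ref{p:low} imply $R^*\le B(r,\tau;\Pi)$, which completes the proof.
\end{proof}

In the standard environment, H\"older's inequality shows that the maximizer is $y_i^j=(m_i^j)^\alpha/\sum_h(m_h^j)^\alpha$. Therefore
\[
R^*=\kappa_\alpha\sum_j\Big(\sum_i(m_i^j)^\alpha\Big)^{1/\alpha}.
\]
Here $a_i^j$ does not depend on $i$. All bidders face the same reserve distribution for a good, however different their bounds are. The effect of adding a bidder also differs from the case of bounded supports. There, a bidder whose bounds are no higher than the existing ones leaves the minimax regret unchanged. Under moment bounds, every additional bidder raises it.

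With unit demand and a common bound $m$, symmetry and concavity give $y_k=1/\max\{I,J\}$. The minimax regret is then $\kappa_\alpha\, m\,\min\{I,J\}\max\{I,J\}^{1/\alpha}$.

\section{Discussion}\label{s:disc}

\subsection{Solution Concept}

Proposition \ref{p:low} covers every equilibrium, and the upper bounds are achieved with dominant strategies. So under the hypotheses of either theorem, $R^*$ remains the value if the designer may select the equilibrium. It also remains the value if she must use a dominant-strategy mechanism and bidders are truthful. In the setting of Theorem \ref{t2}, the unperturbed auction $\M^{VCG}$ is exactly optimal in both of these variants.

The upper bounds use no feature of the bidders' beliefs, because truthful bidding is optimal against every profile of other bids. They therefore continue to hold if bidders observe additional signals about one another, as in the appendix of \citet{zhang}.

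\subsection{The Role of the Assumptions}

Bounded means are necessary for a finite minimax regret. Suppose that $\Pi$ satisfies (A2) and contains a prior with $\E v_k=\mu<\infty$. Let $\xi$ be independent of $v_k$, with tail function $\min\{1,1/(es)\}\one\{s<1\}$. Replace $v_k$ by $\xi v_k$ and all other values by zero. The new prior is in $\Pi^0$ and is unchanged by the construction of Section \ref{s:dist}. Its mean is $2\mu/e$, and $s\Pr(\xi v_k>s)\le\mu/e$ for all $s$. By Proposition \ref{p:low}, the minimax regret is at least $\mu/e$.

Assumption (A3) cannot be dropped from Theorem \ref{t1}. Let there be one bidder and two goods, and let the designer know only that $v^1+v^2\le1$. Selling the bundle at a random price with density $1/s$ on $[1/e,1]$ has regret cap $1/e$. Suppose that separate random prices did as well, and let $\tau^j(s)$ be the expected payment for good $j$ at value $s$. The profiles with one positive value force $\tau^j(s)\ge(\min\{s,1\}-1/e)_+$. Every random price satisfies $\int_0^\infty\tau^j(s)s^{-2}ds\le1$, and the lower bound already makes this integral equal to one. As $\tau^j$ is monotone, it must equal the lower bound. The regret at $(1/2,1/2)$ is then $2/e$, a contradiction. This parallels the finding of \citet{chezhong} that information about a sum of values favors bundling.

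\subsection{Correlation of the Reserves}

In $\M^{SP}$ the joint law of the reserves is irrelevant, but in $\M^{VCG}$ it matters. Consider one bidder who may receive at most one of two goods, each worth at most $1$. Corollary \ref{c:tail} gives $R^*=1/e$, and the scheme \eqref{e:zhang} is calibrated. Suppose the two reserves were drawn independently. At the profile $(1,1)$ the bidder would buy the cheaper good, and the revenue would be $\E\min\{p^1,p^2\}<\E p^1=1-1/e$. The regret would then exceed $R^*$.

\section{Concluding Remarks}\label{s:concl}

Separate auctions with random reserves minimize worst-case regret well beyond the case of known bounds on values. With adjusted bids, they do so for every convex set of priors that has bounded means, is closed under lowering values, and is silent about dependence across goods. When the information concerns individual values only, the same formula for the minimax regret holds under all downward-closed constraints.

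Two questions remain. For general constraints, I have not shown that some mechanism attains $R^*$ exactly in its worst equilibrium, only that $R^*$ is the infimum. Also, the analysis excludes information that bounds values from below, such as exactly known marginals. Such information can stop nature from removing competition, and the argument given here then no longer applies.

\appendix
\section{Proof of Lemma \ref{l:carroll}}

I use the following case of the main theorem of \citet{carroll}. A buyer has additive values for $n$ goods, with given finitely supported marginals. For every incentive compatible and individually rational mechanism on the product of the supports, the lowest expected revenue over joint distributions with these marginals is at most the sum of the $n$ monopoly revenues.

These joint distributions form a compact convex set, the mechanisms form a convex set, and revenue is bilinear. By the minimax theorem, a single joint distribution holds every such mechanism to that sum.

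Now let $H_1,\dots,H_n$ be arbitrary tail functions with finite means. For each integer $N\ge1$, round each value down by the map $v\mapsto\min\{\lfloor Nv\rfloor/N,N\}$. Rounding down does not raise monopoly revenues. So there is a joint distribution $\nu^N$ of the rounded values under which no incentive compatible and individually rational mechanism earns more than $C:=\sum_l\Mon(H_l)$. The sequence $(\nu^N)$ is tight. Pass to a subsequence that converges weakly to some $\nu$. The marginals of $\nu$ have tail functions $H_1,\dots,H_n$.

Let $\nu(D)=1$ and let $(Q,T)$ satisfy \eqref{e:ic}. Let $\mathcal O$ be the closure of $\{(Q(v),T(v)):v\in D\}\cup\{(0,0)\}$, and define
\[
u(v)=\sup_{(q,t)\in\mathcal O}(v\cdot q-t),\qquad v\in\R_+^n .
\]
On $D$ we have $u(v)=v\cdot Q(v)-T(v)$. Since every $q$ lies in $[0,1]^n$, the function $u$ is finite everywhere, Lipschitz and convex. The supremum is attained, because maximizing sequences are bounded and $\mathcal O$ is closed. Fix $\eta>0$ and let
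\[
g(v)=\frac{u((1+\eta)v)-(1+\eta)u(v)}{\eta}.
\]
This function is continuous, and convexity of $u$ gives $g\ge-u(0)$. For $v\in D$,
\[
u((1+\eta)v)\ge(1+\eta)v\cdot Q(v)-T(v)=(1+\eta)u(v)+\eta T(v),
\]
so $T\le g$ on $D$.

For each $v\in\R_+^n$, choose $(q(v),t(v))\in\mathcal O$ that attains $u((1+\eta)v)$. Then
\[
(1+\eta)u(v)\ge(1+\eta)\big(v\cdot q(v)-t(v)\big)=u((1+\eta)v)-\eta\,t(v),
\]
so $g\le t$. The map $v\mapsto(q(v),t(v)/(1+\eta))$ gives each type a best option from $\mathcal O$ when all prices are divided by $1+\eta$. It is therefore incentive compatible and individually rational. Restricting it to the finite grid of rounded values gives $\int g\,d\nu^N\le\int t\,d\nu^N\le(1+\eta)C$. Since $g$ is continuous and bounded below,
\[
\int T\,d\nu\le\int g\,d\nu\le\liminf_N\int g\,d\nu^N\le(1+\eta)C .
\]
Letting $\eta\downarrow0$ completes the proof. \qed

\end{document}
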